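# James–Stein type shrinkage to a closed convex set: three projections are necessary and sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuriki and Takemura shrink a $p$-variate normal observation with identity covariance toward a closed convex set $K$, at a rate computed from the curvature of its piecewise smooth boundary. We determine how much must be learned about $K$ when it is accessible only through exact evaluations of its projection map. For each $p\ge3$ and $\eta>0$ we construct a randomized estimator that uses three evaluations and is minimax under squared error for every closed convex $K$. At every mean, its risk exceeds that of the projection estimator by at most $10+\eta$.

Two evaluations do not suffice, even if they are random and adaptive. For $p\ge4$, an estimator that uses two and is minimax for every $K$ has risk arbitrarily close to $p$ at some point of some two-dimensional plane $K$, where the projection estimator has risk $2$. The least worst-case excess risk therefore falls from at least $p-2$ to between $2$ and $10$ at the third evaluation. The tuning constants of the construction are shown to exist but are not computed.

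## 1 Introduction

Suppose that $x\sim N_p(\mu,I_p)$ with $p\ge3$, and that $\mu$ is estimated with risk $R(\hat\mu,\mu)=E_\mu\|\hat\mu-\mu\|^2$. An estimator is minimax if its risk never exceeds $p$. Let $K$ be a nonempty closed convex set expressing vague information on $\mu$, and let $x_K$ be the point of $K$ nearest to $x$.

For $K$ with piecewise smooth boundary, Kuriki and Takemura (1997, Theorem 3.2) proved the minimaxity of

$$
\hat\mu^\dagger=x-\frac{(d(x)-2)_+}{\|x-x_K\|^2}\,(x-x_K), \tag{1}
$$

where the "average codimension" $d(x)$ is computed from the second fundamental form of $\partial K$ at $x_K$. For an affine subspace, (1) is the James–Stein estimator. For a polyhedron, it is the estimator of Bock (1982). Their risk formula also implies

$$
R(\hat\mu^\dagger,\mu)\le R(\hat\mu_a,\mu)+4a,\qquad \hat\mu_a=(1-a)x+a\,x_K,\quad 0\le a\le1 \tag{2}
$$

(see Remark 2.1). Thus (1) is as safe as $x$ and nearly as good as $x_K$.

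The estimator $x_K$ needs one projection. The function $d$ is the trace of the Jacobian of $x-x_K$, so computing it coordinate by coordinate takes $p$ directional derivatives of the projection. We ask how far this demand can be reduced.

Let $\Delta_q$ be the infimum of

$$
\sup_K\ \sup_{\mu\in\mathbb R^p}\ \{R(\hat\mu,\mu)-R(x_K,\mu)\}
$$

over randomized estimators that see $K$ only through $q$ projections and are minimax for every closed convex $K$. We prove that, for $p\ge4$,

$$
p-2\le\Delta_q\le p\quad(q\le2),\qquad\qquad 2\le\Delta_q\le10\quad(q\ge3). \tag{3}
$$

So the curvature and the smoothness assumption can be replaced by three projections, at a cost in (2) that is free of the dimension. They cannot be replaced by two. The result concerns exact minimaxity and exact projections. Our step sizes are extremely small, and we make no claim about numerical practice.

Section 2 defines the class of estimators and collects facts about the projection. Section 3.1 gives the three-projection estimator, and Section 3.2 gives the lower bounds. Section 4 treats affine subspaces and balls. Three lemmas are proved in the appendices.

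The closest earlier results are those of Bock (1982) and Kuriki and Takemura (1997). The divergence of a projection is studied as degrees of freedom by Meyer and Woodroofe (2000) and Kato (2009). Random probes for traces and divergences are due to Girard (1989) and Ramani, Blu and Unser (2008), and Bellec and Zhang (2021) bound the error of such a scheme. Those results approximate a divergence or a risk. They do not give minimaxity of the estimator obtained by inserting the approximation in (1), and we know of no earlier lower bound on the number of probes needed for that purpose.

Our proofs borrow four classical tools: Blyth's (1951) method, the divergence structure of Hessian minors (Reilly, 1973), Alexandrov's gradient-image argument, and Dorronsoro's (1985) theorem on affine approximation.

## 2 Orthogonal projection and its local averages

For $y\in\mathbb R^p$ put

$$
v(y)=y-y_K,\qquad l(y)=\|v(y)\|,\qquad \rho(y)=\{1+l(y)^2\}^{1/2}.
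$$

It is standard that $l^2/2$ is convex with gradient $v$, that $v$, $l$ and $\rho$ are 1-Lipschitz, and that $v(y+tv(y))=(1+t)v(y)$ for $t\ge-1$. Hence $v$ has a symmetric Jacobian $A(y)$ almost everywhere, and

$$
O\le A\le I,\qquad Av=v,\qquad vv^\top\le l^2A. \tag{4}
$$

Put $d=\operatorname{tr}A$.

**Definition 2.1.** A *$q$-projection estimator* uses a random element $\omega$ independent of $x$. For $i=0,\dots,q-1$ it selects a point $y_i$ as a function of $x$, $\omega$ and the previous answers, and receives the answer $(y_i)_K$. Its output is a function of $x$, $\omega$ and the answers. These functions are measurable. Neither they nor the law of $\omega$ depend on $K$.

We write $\mathrm E$ for expectation over the randomization with $x$ fixed, while $E_\mu$ also averages over $x$. Suppose that $g(x,\omega)$ is bounded and that $\mathrm Eg$ is locally Lipschitz with bounded divergence. Stein's (1981) identity gives the risk gain

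$$
p-R(x-g,\mu)=E_\mu\big[\,2\operatorname{div}\mathrm Eg-\mathrm E\|g\|^2\,\big]. \tag{5}
$$

The identity also holds for the Lipschitz field $av$, so that

$$
G_a(\mu):=p-R(\hat\mu_a,\mu)=E_\mu[2ad-a^2l^2]. \tag{6}
$$

**Remark 2.1.** In the setting and notation of Kuriki and Takemura, $d=m+\operatorname{tr}H(I+H)^{-1}$ and $\operatorname{rank}A=m+\operatorname{rank}H$ outside $K$. By their formula (20), the gain of (1) is at least $E_\mu[(d-2)_+^2/l^2]$. Since $(d-2)_+^2/l^2\ge2a(d-2)-a^2l^2$, inequality (2) follows from (6).

We use the following notation. The closed ball with center $x$ and radius $t$ is $U(x,t)$. The $k$-th elementary symmetric function of the eigenvalues of a matrix is $\operatorname{tr}_k$. Exterior products carry the inner product

$$
\langle a_1\wedge a_2\wedge a_3,\ b_1\wedge b_2\wedge b_3\rangle=\det(\langle a_i,b_j\rangle).
$$

Throughout, $r=\sqrt{p+2}$, and $z,z_0,z_1,z_2$ are independent and uniform on $U(0,r)$. Put $\tau(z)=(r^2-\|z\|^2)/2$. Then $\mathrm E\|z\|^2=p$ and $\mathrm E\tau=1$.

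**Lemma 2.1.** *For Lipschitz $F$ we have $\mathrm E[z_jF]=\mathrm E[\tau\,\partial_jF]$. If also $\mathrm E[\tau F]=0$, then $\mathrm EF^2\le C_p\,\mathrm E[\tau\|\nabla F\|^2]$.*

*Proof.* The identity holds because $\nabla\tau=-z$ and $\tau$ vanishes on the boundary of the ball. The Hessian of $-\log\tau$ is at least $2r^{-2}I$. The Poincaré inequality for strongly log-concave densities (Brascamp and Lieb, 1976) therefore gives $\mathrm E[\tau F^2]\le(r^2/2)\,\mathrm E[\tau\|\nabla F\|^2]$. Applying the identity to $z_jF^2$, we obtain

$$
r^2\,\mathrm EF^2=\mathrm E[(2\tau+\|z\|^2)F^2]=\mathrm E\big[\tau\{(p+2)F^2+2F\langle z,\nabla F\rangle\}\big].
$$

The Cauchy–Schwarz inequality finishes the proof. ∎

The failure of $v$ to be affine at scale $\varepsilon$ is measured by

$$
\beta(x,\varepsilon)^2=\inf_{\ell\ \mathrm{affine}}\ \varepsilon^{-p-2}\int_{U(x,2r\varepsilon)}\|v-\ell\|^2\,dy .
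$$

The next lemma is Dorronsoro's (1985) theorem for Lipschitz functions, applied to the coordinates of $v$. An equivalent dyadic statement is Theorem 1.1 of Orponen (2018).

**Lemma 2.2.** *For all $K$, $x_0$ and $t>0$,*

$$
\int_{U(x_0,t)}\int_0^t\beta(x,\varepsilon)^2\,\frac{d\varepsilon}{\varepsilon}\,dx\le C_p\,t^p .
$$

## 3 Estimation with a fixed number of projections

### 3.1 Proposed estimator

The estimator chooses at random between two corrections of $x$. The first supplies the risk reduction. The second restores exact minimaxity.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $0<\delta\le1$ put

$$
f(s)=\chi(s/\delta)\,\frac{s}{\sqrt{s+25}}\quad(s>0),\qquad f(s)=0\quad(s\le0).
$$

All step sizes $\varepsilon$ will satisfy $r\varepsilon\le\delta/2$.

For the first correction, project the points $y_0=x+\varepsilon z_0$ and $y_i=y_0+\varepsilon z_i$, $i=1,2$. Write

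$$
v_i=v(y_i),\qquad l_0=\|v_0\|,\qquad n=v_0/l_0,\qquad u_i=(v_i-v_0)/\varepsilon,
$$

and define

$$
s=\langle n\wedge z_1\wedge z_2,\ n\wedge u_1\wedge u_2\rangle,\qquad
g_\varepsilon(x)=\chi(l_0/\delta)\,\frac{f(s)}{l_0^2}\,v_0, \tag{7}
$$

with $g_\varepsilon=0$ when $l_0=0$. For an affine subspace of codimension $m\ge1$ one has $\mathrm Es=(m-1)(m-2)$. Thus $f(s)$ plays the part of $(d-2)_+$ in (1).

For the second correction, let $V=\rho^{-2/3}v$ and $V_i=V(x+\varepsilon z_i)$, $i=0,1,2$. Define the vector $b_\varepsilon(x)$ by

$$
\langle e,b_\varepsilon(x)\rangle=\varepsilon^{-2}\langle e\wedge z_1\wedge z_2,\ V_0\wedge V_1\wedge V_2\rangle\qquad(e\in\mathbb R^p). \tag{8}
$$

Given $\varepsilon_0>0$ and $N>0$, put $\varepsilon_*=\varepsilon_0e^{-N}$. Let $\varepsilon$ have density $1/(N\varepsilon)$ on $[\varepsilon_*,\varepsilon_0]$, and let $\xi$ be uniform on $U(0,3)$. With all random choices independent, define

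$$
\hat\mu^*=\begin{cases}x-g_\varepsilon(x)&\text{with probability }1-\alpha,\\[2pt]
x-\theta\,b_{\varepsilon_*}(x+\xi)&\text{with probability }\alpha.\end{cases} \tag{9}
$$

This is a three-projection estimator. Its three points are chosen before any answer is seen.

**Theorem 3.1.** *Let $p\ge3$ and $\eta>0$. There are constants $\alpha,\theta,\delta,\varepsilon_0,N$, depending only on $p$ and $\eta$, such that for every nonempty closed convex $K$, every $\mu\in\mathbb R^p$ and every $a\in[0,1]$,*

$$
R(\hat\mu^*,\mu)\le\min\{\,p,\ R(\hat\mu_a,\mu)+10a+\eta\,\}.
$$

*Unless $\operatorname{rank}A\le2$ almost everywhere, $R(\hat\mu^*,\mu)<p$ for all $\mu$.*

The last condition is the one under which (1) dominates $x$. The proof rests on four lemmas. From now on, $c$ and $C$ denote positive constants that depend only on $p$ and $\delta$ and may change from line to line.

In the notation of (7), put $A_i=A(y_i)$ and

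$$
\dot s=\big\langle n\wedge z_1\wedge z_2,\ \ n\wedge(I-A_1)u_1\wedge u_2+n\wedge u_1\wedge(I-A_2)u_2\big\rangle,
$$

$$
J=2(\operatorname{tr}A_0-2)f(s)+2f'(s)\dot s-f(s)^2,\qquad
\Gamma_\varepsilon(x)=\mathrm E\big[\chi(l_0/\delta)\,J/l_0^2\big]. \tag{10}
$$

The expectation in (10) is over $z_0,z_1,z_2$ only.

**Lemma 3.1.** *For fixed $\varepsilon$, the gain of $x-g_\varepsilon$ is at least $E_\mu\Gamma_\varepsilon(x)$. Moreover, $|\Gamma_\varepsilon(x)|\le C/\rho(x)^2$.*

*Proof.* Fix $z_0,z_1,z_2$. Since $\|u_i\|\le r$, the quantities $s$, $\dot s$ and $J$ are bounded, and $g_\varepsilon$ is bounded and Lipschitz in $x$.

Differentiate with respect to $x$ in the direction $v_0$. By (4), the derivatives of $v_0$, $l_0$ and $n$ are $v_0$, $l_0$ and $0$. The derivative of $u_i$ is

$$
\varepsilon^{-1}(A_i-I)v_0=\varepsilon^{-1}(A_i-I)(v_i-\varepsilon u_i)=(I-A_i)u_i ,
$$

so that of $s$ is $\dot s$. With $\chi$ and $\chi'$ evaluated at $l_0/\delta$, we get almost everywhere

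$$
l_0^2\operatorname{div}g_\varepsilon=\chi\,\{(\operatorname{tr}A_0-2)f(s)+f'(s)\dot s\}+(l_0/\delta)\,\chi'f(s).
$$

Now use (5), $\chi'\ge0$ and $\chi^2\le\chi$. The bound on $\Gamma_\varepsilon$ holds because $\rho(x)\le Cl_0$ whenever $l_0\ge\delta$. ∎

The next lemma bounds $\Gamma_\varepsilon$ below by an expression like the gain of (1), up to an error that is small where $v$ is nearly affine. Put $d_\varepsilon(x)=\mathrm E\,d(x+\varepsilon z)$.

**Lemma 3.2.** *There is $\delta_p\in(0,1]$ such that the following holds for $\delta\le\delta_p$. For each $\kappa>0$ there are $\varepsilon_\kappa,C_\kappa>0$, depending only on $p,\delta,\kappa$, such that for all $K$, $x$ and $\varepsilon\le\varepsilon_\kappa$,*

$$
\Gamma_\varepsilon(x)\ge\chi(l/\delta)\,\frac{(d_\varepsilon-5)_+^2}{l^2}-\frac{\kappa+C_\kappa\,\beta(x,\varepsilon)^2}{\rho^2}. \tag{11}
$$

*Here $l,\rho,d_\varepsilon$ are evaluated at $x$, and the first term is $0$ when $l=0$.*

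A small absolute error does not suffice for minimaxity, since the gain may be arbitrarily small. We need a second source of gain that is present wherever the error occurs. Put

$$
\bar A_\varepsilon(x)=\mathrm E[\tau(z)A(x+\varepsilon z)],\qquad S_\varepsilon(x)=\operatorname{tr}_3\bar A_\varepsilon(x)\ge0 .
$$

**Lemma 3.3.** *We have $\|b_\varepsilon\|\le C$, and $\mathrm Eb_\varepsilon$ is locally Lipschitz with bounded divergence. There are $\theta,c_0>0$, depending only on $p$, such that almost everywhere*

$$
2\theta\operatorname{div}\mathrm Eb_\varepsilon-\theta^2\,\mathrm E\|b_\varepsilon\|^2\ge c_0\,S_\varepsilon/\rho^2 .
$$

**Lemma 3.4.** *There is $\Lambda\ge1$, depending only on $p$ and $\delta$, such that if $\Gamma_\varepsilon(x)\ne0$ and $0<\varepsilon_*\le\varepsilon$, then*

$$
\int_{U(x,\Lambda\varepsilon)}S_{\varepsilon_*}(y)\,dy\ge c\,\varepsilon^p .
$$

Lemmas 3.2, 3.3 and 3.4 are proved in Appendices A, B and C.

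*Proof of Theorem 3.1.* We may assume $\eta\le1$. Take $\theta$ from Lemma 3.3, and set

$$
\alpha=\frac{\eta}{4p},\qquad \delta=\min\Big\{\delta_p,\ \frac{\eta}{24\sqrt p}\Big\}.
$$

The constants $\kappa$ and $N$ will be chosen last. Put

$$
\varepsilon_0=\min\Big\{\varepsilon_\kappa,\ \frac1\Lambda,\ \frac{\delta}{2r},\ \frac{\eta}{32pr}\Big\},\qquad \lambda=\kappa+\frac{C_\kappa}{N}.
$$

Write $S=S_{\varepsilon_*}$ and $\bar S(\mu)=E_\mu[S(x+\xi)/\rho(x+\xi)^2]$. By (5) and Lemmas 3.1 and 3.3,

$$
p-R(\hat\mu^*,\mu)\ge(1-\alpha)\,E_\mu\Gamma_\varepsilon(x)+\alpha c_0\,\bar S(\mu), \tag{12}
$$

where $E_\mu$ now averages over $\varepsilon$ as well. We bound the first term in two ways.

*Step 1: a bound relative to $\bar S$.* Partition $\mathbb R^p$ into congruent cubes $D$ of diameter $1$. Let $D^+$ be the set of points within distance $1$ of $D$. Fix $D$, and consider the balls $U(x,\Lambda\varepsilon)$ with $x\in D$, $\varepsilon\in[\varepsilon_*,\varepsilon_0]$ and $\Gamma_\varepsilon(x)\ne0$. They all lie in $D^+$.

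Vitali's covering lemma gives disjoint members $U(x_k,\Lambda\varepsilon_k)$, $k\ge1$, such that each ball of the family lies in some $U(x_k,5\Lambda\varepsilon_k)$. The corresponding pair $(x,\varepsilon)$ then belongs to $U(x_k,5\Lambda\varepsilon_k)\times(0,5\varepsilon_k]$. Lemma 2.2, followed by Lemma 3.4, yields

$$
\int_D\int_{\varepsilon_*}^{\varepsilon_0}\mathbf 1\{\Gamma_\varepsilon(x)\ne0\}\,(\kappa+C_\kappa\beta^2)\,\frac{d\varepsilon}{N\varepsilon}\,dx
\le C\lambda\sum_k\varepsilon_k^p\le C\lambda\int_{D^+}S\,dy. \tag{13}
$$

Let $\phi_\mu$ and $\tilde\phi_\mu$ be the densities of $x$ and $x+\xi$. If $\|y-y'\|\le2$, then $U(y,1)\subset U(y',3)$. By Jensen's inequality, the average of $\phi_\mu$ over $U(y,1)$ is at least $e^{-1/2}\phi_\mu(y)$. Hence

$$
\phi_\mu(y)\le3^pe^{1/2}\,\tilde\phi_\mu(y'),\qquad \rho(y')\le3\rho(y)\qquad\text{if }\|y-y'\|\le2. \tag{14}
$$

Apply (11) where $\Gamma_\varepsilon\ne0$, dropping its nonnegative first term. Use (13) and (14) on each cube and sum. Since the sets $D^+$ have bounded overlap,

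$$
E_\mu\Gamma_\varepsilon(x)\ge-C\lambda\,\bar S(\mu). \tag{15}
$$

*Step 2: an absolute bound.* For $a\in[0,1]$, the first term of (11) is at least

$$
2a(d_\varepsilon-5)-a^2l^2-2d_\varepsilon\mathbf 1\{l<2\delta\}.
$$

We have $0\le d\le p$, and the total variation distance between the laws of $x$ and $x+\varepsilon z$ is at most $r\varepsilon_0$. Therefore

$$
E_\mu d_\varepsilon\ge E_\mu d-pr\varepsilon_0,\qquad
E_\mu[d_\varepsilon\mathbf 1\{l<2\delta\}]\le E_\mu[d\,\mathbf 1\{l<3\delta\}]+pr\varepsilon_0 .
$$

The Lipschitz field $\min\{1,3\delta/l\}\,v$ has norm at most $3\delta$. Its divergence is $d$ where $l<3\delta$, and $3\delta(d-1)/l\ge0$ where $l>3\delta$. Stein's identity thus gives $E_\mu[d\,\mathbf 1\{l<3\delta\}]\le3\delta\sqrt p$.

By (14), $\sum_D\sup_D\phi_\mu\le C$. Lemma 2.2 on each cube then gives $E_\mu\beta(x,\varepsilon)^2\le C/N$. Combining these bounds with (6) and (11),

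$$
E_\mu\Gamma_\varepsilon(x)\ge G_a(\mu)-10a-6\delta\sqrt p-4pr\varepsilon_0-C\lambda. \tag{16}
$$

*Step 3: choice of $\kappa$ and $N$.* The constants $C$ in (15) and (16) do not depend on $\kappa$, $N$, $K$ or $\mu$. Choose $\kappa$ small and then $N$ large, so that $C\lambda\le\min\{\alpha c_0/2,\ \eta/8\}$ in both.

By (12) and (15), the gain is at least $\alpha c_0\bar S(\mu)/2\ge0$. By (12), (16) and $G_a\le2p$, it is also at least

$$
(1-\alpha)(G_a-10a-\eta/2)\ge G_a-10a-\eta .
$$

Finally, suppose that $\operatorname{rank}A\ge3$ on a set of positive measure. The null space of $\bar A_{\varepsilon_*}(x)$ is contained in that of $A(y)$ for almost every $y\in U(x,r\varepsilon_*)$. Hence $S>0$ near any density point of that set, and $\bar S(\mu)>0$ for every $\mu$. ∎

**Remark 3.1.** The points projected in (9) do not depend on $K$. The output is continuous in the answers, and $\|\hat\mu^*-x\|\le C$. Suppose that compact convex sets $K_j$ converge to $K$ in Hausdorff distance, so that their projections converge pointwise. Then the corresponding estimators converge for every $(x,\omega)$, and their risks converge for every $\mu$.

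### 3.2 Lower bounds

We now show that the third projection cannot be removed. Affine targets already rule this out.

**Theorem 3.2.** *Let $p\ge4$. Suppose that a two-projection estimator $\hat\mu$ is minimax whenever $K$ is an affine subspace of dimension $p-2$. Then, for each $k$ with $2\le k\le p-2$,*

$$
\sup_K\ \sup_{\mu\in K}R(\hat\mu,\mu)\ge p,
$$

*where $K$ ranges over the affine subspaces of dimension $k$.*

For these $K$ and $\mu$, the risk of $x_K$ is $k$. We first record a quantitative form of the classical absence of a Stein effect in two dimensions (Stein, 1956), proved by Blyth's method.

**Lemma 3.5.** *Let $x-g$ be any minimax estimator, possibly randomized. Let $K$ be an affine subspace of dimension $p-2$. If $\mu$ has a normal prior on $K$ with any center and covariance $\sigma^2I_{p-2}$, where $\sigma>1$, then*

$$
E\|g\|^2\le\frac{64\pi}{\log\sigma}+\frac{4\pi p}{\sigma}.
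$$

*Proof.* Choose coordinates $\mu=(\mu_1,\mu_2)\in\mathbb R^{p-2}\times\mathbb R^2$ with $K=\{\mu_2=0\}$. Let $w_1(\mu_1)$ be the prior density, and put

$$
w(\mu)=w_1(\mu_1)\,\psi(\mu_2)^2,\qquad \psi(t)=\min\Big\{1,\ \Big(1-\frac{2\log\|t\|}{\log\sigma}\Big)_+\Big\}.
$$

Then $\int\|\nabla\psi\|^2=4\pi/\log\sigma$ and $\int\psi^2\le\pi\sigma$. Hence

$$
\mathcal I:=\int\frac{\|\nabla w\|^2}{w}\,d\mu\le\frac{16\pi}{\log\sigma}+\frac{\pi p}{\sigma}.
$$

Minimaxity gives $E_\mu\|g\|^2\le4p$ and $E_\mu\|g\|^2\le2E_\mu\langle x-\mu,g\rangle$. Integration by parts in $\mu$ now shows that

$$
T:=\int w\,E_\mu\|g\|^2\,d\mu\le-2\int\langle\nabla w,E_\mu g\rangle\,d\mu\le2\sqrt{\mathcal IT}.
$$

Thus $T\le4\mathcal I$.

On the unit disc $\psi=1$. By Jensen's inequality, the integral of $\phi_{(\mu_1,\mu_2)}(x)$ over $\|\mu_2\|\le1$ is at least $\pi e^{-1/2}\phi_{(\mu_1,0)}(x)\ge\phi_{(\mu_1,0)}(x)$. Therefore $E\|g\|^2\le T$. ∎

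*Proof of Theorem 3.2.* Write $\hat\mu=x-g$. Let $\mu\sim N_p(0,\sigma^2I_p)$. Independently of $(\mu,x,\omega)$, let $L$ be a uniformly distributed linear subspace of dimension $k$, and put $K=\mu+L$. Denote the resulting probability by $P_{k,\sigma}$.

Given $K$, the mean is normal on $K$ with covariance $\sigma^2I_k$. By Lemma 3.5,

$$
P_{p-2,\sigma}(\|g\|>t)\to0\quad\text{as }\sigma\to\infty,\ \text{for every }t>0. \tag{17}
$$

We describe the law of the two answers given $(\mu,x,\omega)$. Almost surely $y_0\ne\mu$, because $\mu$ has a density given $(x,\omega)$. Put $e_0=(y_0-\mu)/\|y_0-\mu\|$, and let $\Pi_L$ denote projection onto $L$. The first answer is equivalent to

$$
\Pi_Le_0=B_0e_0+\sqrt{B_0(1-B_0)}\;\zeta_0,\qquad B_0\sim\mathrm{Beta}\Big(\frac k2,\frac{p-k}2\Big),
$$

where $\zeta_0$ is independent of $B_0$ and uniform on the unit sphere of $e_0^\perp$.

Given this answer, $L$ is the orthogonal sum of the line spanned by $\Pi_Le_0$ and a $(k-1)$-dimensional subspace $L_1$ of $W=\{e_0,\zeta_0\}^\perp$. By invariance under the orthogonal group of $W$, the subspace $L_1$ is uniformly distributed.

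The point $y_1$ is now determined. If $\Pi_W(y_1-\mu)=0$, so is the second answer. Otherwise, let $e_1$ be the unit vector along $\Pi_W(y_1-\mu)$. The second answer is then equivalent to

$$
\Pi_{L_1}e_1=B_1e_1+\sqrt{B_1(1-B_1)}\;\zeta_1,\qquad B_1\sim\mathrm{Beta}\Big(\frac{k-1}2,\frac{p-k-1}2\Big),
$$

where $\zeta_1$ is independent of $B_1$ and uniform on the unit sphere of $W\cap e_1^\perp$.

Generate $\zeta_0$ and $\zeta_1$ by projecting and normalizing two independent standard normal vectors. Then $g$ is a fixed function of these vectors, of $(\mu,x,\omega)$, and of the independent variables $B_0,B_1$. Only the laws of $B_0$ and $B_1$ depend on $k$. For $2\le k\le p-2$, both have positive densities on $(0,1)$.

On this space, $P_{k,\sigma}$ therefore has a density $\mathcal L(B_0,B_1)$ with respect to $P_{p-2,\sigma}$, and the law of $\mathcal L$ does not involve $\sigma$. For any $M>0$,

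$$
P_{k,\sigma}(\|g\|>t)\le M\,P_{p-2,\sigma}(\|g\|>t)+E_{p-2}[\mathcal L\,\mathbf 1\{\mathcal L>M\}].
$$

Let $\sigma\to\infty$ and then $M\to\infty$. By (17), $g\to0$ in $P_{k,\sigma}$-probability. Hence $\hat\mu-\mu$ converges in law to $N_p(0,I_p)$, and Fatou's lemma gives $\liminf E\|\hat\mu-\mu\|^2\ge p$. This expectation is an average of risks over pairs $(K,\mu)$ with $\mu\in K$. ∎

**Corollary 3.1.** *The bounds (3) hold for $p\ge4$.*

*Proof.* The estimator $x$ gives $\Delta_q\le p$. Theorem 3.2 with $k=2$ gives $\Delta_q\ge p-2$ for $q\le2$. Theorem 3.1 with $a=1$ and $\eta\to0$ gives $\Delta_q\le10$ for $q\ge3$.

By Lemma 3.5, every minimax estimator has supremum risk $p$ on an affine subspace $K$ of dimension $p-2$. There $x_K$ has risk $p-2$. Hence $\Delta_q\ge2$ for every $q$. ∎

**Remark 3.2.** Like (1), the estimator (9) commutes with simultaneous translations of $x$ and $K$. If the estimator in Theorem 3.2 has this property, the law of $g$ does not depend on $\sigma$. The proof then shows that $\hat\mu=x$ almost surely for almost every $k$-dimensional subspace. Such an estimator does not shrink at all on these targets.

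**Remark 3.3.** The lower bound $2$ holds even if $K$ is completely known. We have not determined the value of $\Delta_3$ within $[2,10]$.

## 4 Examples

### 4.1 Shrinkage to an affine subspace of unknown dimension

Let $K$ have dimension $k$ and codimension $m=p-k\ge1$, and let $\mu$ be at distance $t$ from $K$. Then $R(\hat\mu_a,\mu)=k+(1-a)^2m+a^2t^2$. Minimizing over $a$ in Theorem 3.1 gives

$$
R(\hat\mu^*,\mu)\le\min\Big\{p,\ \ k+\frac{mt^2}{m+t^2}+10+\eta\Big\}.
$$

Apart from the additive constant, this is the familiar oracle inequality for the James–Stein estimator, although $m$ is not supplied to $\hat\mu^*$. On any two-dimensional plane $K$ the risk is at most $12+\eta$. By Theorem 3.2, the corresponding worst-case risk is $p$ for every two-projection estimator that is minimax for all $K$.

### 4.2 Shrinkage to polytopes approximating a ball

Let polytopes $K_j$ converge to a ball $K$ of positive radius. Kuriki and Takemura (1997, Theorem 3.3) show that Bock's estimators for $K_j$ converge weakly to a variant of (1).

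This convergence does not hold almost everywhere. Bock's coefficient of $(x-x_{K_j})/\|x-x_{K_j}\|^2$ is an integer, while the limiting coefficient is non-integer almost everywhere outside the ball. By Remark 3.1, the estimators (9) for $K_j$ converge pointwise, and so do their risk functions.

## A Proof of Lemma 3.2

### A.1 The affine case

Let $n$ be a unit vector, and let $B$ be symmetric with $O\le B\le I$ and $Bn=n$. Let $J_B$ be the quantity $J$ of (10), evaluated with $u_i=Bz_i$ and $A_0=A_1=A_2=B$.

**Lemma A.1.** *There is $\delta_p\in(0,1]$ such that $\mathrm EJ_B\ge(\operatorname{tr}B-5)_+^2$ for all such $n,B$ and all $\delta\le\delta_p$.*

*Proof.* Put $Q=B-nn^\top$, $t=\operatorname{tr}Q=\operatorname{tr}B-1$ and $Z=(z_1,z_2)$. Then $O\le Q\le I$ and $s=\det(Z^\top QZ)$. Moreover, $\dot s$ is the derivative of this determinant as $Q$ moves in the direction $Q-Q^2$.

If $s>0$, then $\Pi=Q^{1/2}Z(Z^\top QZ)^{-1}Z^\top Q^{1/2}$ is an orthogonal projection of rank $2$, and

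$$
\dot s=s\{2-\operatorname{tr}(Q\Pi)\}\ge s(2-t)_+ .
$$

Since $f'\ge0$ and $f$ vanishes near $0$,

$$
J_B\ge2(t-1)f+2(2-t)_+\,sf'-f^2. \tag{18}
$$

Use an eigenbasis of $Q$, with eigenvalues $q_i$. By the Cauchy–Binet formula,

$$
s=\sum_{i<j}q_iq_j\,m_{ij}^2,\qquad m_{ij}=z_{1i}z_{2j}-z_{1j}z_{2i}.
$$

In particular, $s\le r^4\operatorname{tr}_2Q$. Also $t(t-1)\le2\operatorname{tr}_2Q$.

*Case 1: $\operatorname{tr}_2Q\le5/r^4$.* Here $t<2$ and $s\le5$. Hence $f\le1$ and $sf'\ge3f/4$. Then (18) gives $J_B\ge tf/2\ge0$, as required.

*Case 2: $\operatorname{tr}_2Q\ge5/r^4$.* We always have $sf'\ge f/2$. So (18) gives

$$
J_B\ge f(h-f),\qquad h=\max\{t,\,2t-2\}.
$$

Let $f_0=s/\sqrt{s+25}$. Since $0\le f_0-f\le2\delta/5$ and $h\le2p$,

$$
\mathrm EJ_B\ge\mathrm E[f_0(h-f_0)]-p\delta. \tag{19}
$$

We claim that, with $M=t(t+4)$,

$$
\mathrm Es=2\operatorname{tr}_2Q,\qquad \mathrm Es^2\le M\,\mathrm Es. \tag{20}
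$$

First let $z_1,z_2$ be standard normal. For distinct indices,

$$
\mathrm Em_{ij}^2=2,\qquad \mathrm Em_{ij}^4=24,\qquad \mathrm Em_{ij}^2m_{ik}^2=8,\qquad \mathrm Em_{ij}^2m_{k\ell}^2=4 .
$$

With $y=q_i+q_j\le2$, it follows that

$$
\tfrac12\,\mathrm E[m_{ij}^2\,s]\le3y^2+4y(t-y)+(t-y)^2=t(t+2y)\le M.
$$

This proves (20) for normal vectors. The function $s$ is homogeneous of degree $2$ in each $z_i$. The uniform law on $U(0,r)$ is rotation invariant, with $\mathrm E\|z\|^2=p$ and $\mathrm E\|z\|^4=p(p+2)^2/(p+4)\le p(p+2)$. Hence (20) holds for it as well.

Now write $f_0(h-f_0)=s\,\Psi(s)$, where

$$
\Psi(s)=\frac{h}{\sqrt{s+25}}-\frac{s}{s+25}
$$

is convex and decreasing. Jensen's inequality under the law weighted by $s/\mathrm Es$, together with (20), gives

$$
\mathrm E[f_0(h-f_0)]\ge\Phi(Q):=2\operatorname{tr}_2Q\cdot\frac{h\sqrt{M+25}-M}{M+25}.
$$

We check that $\Phi(Q)>(t-4)_+^2$.

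- For $0<t\le2$ we have $M+25>(t+4)^2$, so $\Phi>0$.
- For $t=2+y$ with $y\ge0$, we again have $\Phi>0$, because
$$h^2(M+25)-M^2=3y^4+24y^3+128y^2+136y+4 .$$
- For $t\ge4$, the bound $\sqrt{M+25}\ge t+2$ gives
$$(M+25)\{\Phi-(t-4)^2\}\ge t(t-1)(t^2-2t-4)-(t-4)^2(M+25).$$
The right side equals $t^3-11t^2+140t-400$, which is increasing and equals $48$ at $t=4$.

The continuous function $\Phi(Q)-(t-4)_+^2$ therefore has a positive minimum on the compact set $\{O\le Q\le I,\ \operatorname{tr}_2Q\ge5/r^4\}$. Choose $\delta_p\le1$ with $p\delta_p$ below this minimum, and apply (19). ∎

### A.2 The general case

If $l(x)<\delta/2$, both $\Gamma_\varepsilon(x)$ and the first term of (11) vanish. So assume $l(x)\ge\delta/2$, in which case $\rho^2\le(1+4/\delta^2)\,l^2$.

We claim that for every $\kappa'>0$ there is $\beta_0>0$, independent of $K$ and $x$, such that

$$
l^2\,\Gamma_\varepsilon(x)\ge\chi(l/\delta)(d_\varepsilon-5)_+^2-\kappa'\qquad\text{if }\varepsilon\le\beta_0\text{ and }\beta(x,\varepsilon)\le\beta_0. \tag{21}
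$$

Suppose that (21) fails along a sequence $(K_j,x_j,\varepsilon_j)$ for which $\varepsilon_j$ and $\beta(x_j,\varepsilon_j)$ tend to $0$. Let $v^{(j)}$ be the residual map of $K_j$. The maps

$$
w_j(y)=\{v^{(j)}(x_j+\varepsilon_jy)-v^{(j)}(x_j)\}/\varepsilon_j,\qquad y\in U(0,2r),
$$

are 1-Lipschitz and vanish at $0$. Along a subsequence they converge uniformly. Their $L^2$ distance from the affine maps tends to $0$, so the limit is a linear map $y\mapsto By$. The Jacobians $\nabla w_j$ converge to $B$ weakly$^*$ in $L^\infty$. Hence $B$ is symmetric with $O\le B\le I$, and $d_{\varepsilon_j}(x_j)\to\operatorname{tr}B$.

Pass to a further subsequence along which $\chi(l(x_j)/\delta)\to\chi_\infty$ and the direction of $v^{(j)}(x_j)$ converges to a unit vector $n$. Since $l(x_j)\ge\delta/2$, the directions of $v^{(j)}(x_j+\varepsilon_jy)$ converge to $n$ uniformly in $y$. By (4), these directions are fixed by $\nabla w_j(y)$. Thus $Bn=n$. Also $\chi(l_0/\delta)\,l(x_j)^2/l_0^2\to\chi_\infty$ uniformly.

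The quantity $J$ is affine in the three matrices $\nabla w_j(z_0)$, $\nabla w_j(z_0+z_1)$ and $\nabla w_j(z_0+z_2)$. Its coefficients converge uniformly, because $u_i\to Bz_i$ uniformly. Each of the three arguments has a density. Weak$^*$ convergence therefore gives

$$
l(x_j)^2\,\Gamma_{\varepsilon_j}(x_j)\to\chi_\infty\,\mathrm EJ_B\ge\chi_\infty(\operatorname{tr}B-5)_+^2,
$$

by Lemma A.1. This contradiction proves (21).

Take $\kappa'=\kappa/(1+4/\delta^2)$ and $\varepsilon_\kappa=\min\{\beta_0,\delta/(2r)\}$. Then (11) holds when $\beta\le\beta_0$. When $\beta>\beta_0$, both $|\Gamma_\varepsilon|$ and the first term of (11) are at most $C/\rho^2$. So (11) holds with $C_\kappa=2C/\beta_0^2$. ∎

## B Proof of Lemma 3.3

In this appendix, constants depend only on $p$. Write $\rho=\rho(x)$, $\bar A=\bar A_\varepsilon(x)$ and $S=S_\varepsilon(x)$. Since $r\varepsilon\le1/2$, we have $\rho/2\le\rho(x+\varepsilon z)\le2\rho$.

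With $e_1,\dots,e_p$ the standard basis, define the trilinear form

$$
\mathcal D(M_1,M_2,M_3)=\sum_{i,j,k}\langle e_i\wedge e_j\wedge e_k,\ M_1e_i\wedge M_2e_j\wedge M_3e_k\rangle .
$$

It satisfies

$$
\mathcal D(a_1a_1^\top,a_2a_2^\top,a_3a_3^\top)=\|a_1\wedge a_2\wedge a_3\|^2. \tag{22}
$$

By spectral decomposition, $\mathcal D$ is nonnegative and nondecreasing in each argument on non-negative definite matrices. Also $\mathcal D(\bar A,\bar A,\bar A)=6S$.

*The divergence.* By (4), the Jacobian of $V$ satisfies, at almost every point,

$$
I\ge\nabla V=\rho^{-2/3}\Big(A-\frac23\,\frac{vv^\top}{\rho^2}\Big)\ge\frac13\,\rho^{-2/3}A. \tag{23}
$$

Put $F(x)=\mathrm EV(x+\varepsilon z)$ and $G(x)=\mathrm E[\tau(z)V(x+\varepsilon z)]$. Lemma 2.1 gives $\mathrm E[z_jV(x+\varepsilon z)]=\varepsilon\,\partial_jG(x)$. In particular, $\partial_jG$ is Lipschitz. By independence in (8),

$$
\langle e_i,\mathrm Eb_\varepsilon\rangle=\sum_{j,k}\langle e_i\wedge e_j\wedge e_k,\ F\wedge\partial_jG\wedge\partial_kG\rangle .
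$$

This field is locally Lipschitz. In its divergence, the terms containing $\partial_i\partial_jG$ or $\partial_i\partial_kG$ cancel by antisymmetry. Thus $\operatorname{div}\mathrm Eb_\varepsilon=\mathcal D(\nabla F,\nabla G,\nabla G)$, which is bounded.

By (23) and $\tau\le r^2/2$, we have $\nabla G\ge c\rho^{-2/3}\bar A$ and $\nabla F\ge2r^{-2}\nabla G$. Hence

$$
\operatorname{div}\mathrm Eb_\varepsilon\ge c_1S/\rho^2. \tag{24}
$$

*The second moment.* Now write $v_i=v(x+\varepsilon z_i)$. From (8),

$$
\|b_\varepsilon\|\le C\varepsilon^{-2}\rho^{-2}\,\|v_0\wedge v_1\wedge v_2\|. \tag{25}
$$

The exterior product has norm at most $\|v_0\|\,\|v_1-v_0\|\,\|v_2-v_0\|\le C\rho\,\varepsilon^2$. So $\|b_\varepsilon\|\le C$.

Put $\bar v=\mathrm E[\tau(z)v(x+\varepsilon z)]$ and $w_i=v_i-\bar v$. Jensen's inequality and (4) give $\bar v\bar v^\top\le4\rho^2\bar A$. Lemma 2.1, applied to $\langle e,w_i\rangle$ for each $e$, and the inequality $A^2\le A$ give $\mathrm Ew_iw_i^\top\le C\varepsilon^2\bar A$. By (22) and independence,

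$$
\mathrm E\|\bar v\wedge w_i\wedge w_j\|^2\le C\rho^2\varepsilon^4S\quad(i\ne j),\qquad
\mathrm E\|w_0\wedge w_1\wedge w_2\|^2\le C\varepsilon^6S.
$$

The product $v_0\wedge v_1\wedge v_2$ is a signed sum of three terms of the first kind and one of the second. So (25) yields

$$
\mathrm E\|b_\varepsilon\|^2\le C_1S/\rho^2. \tag{26}
$$

By (24) and (26), the lemma holds with $\theta=c_1/C_1$ and $c_0=c_1^2/C_1$. ∎

## C Proof of Lemma 3.4

Since $\Gamma_\varepsilon(x)\ne0$, there are values of $z_0,z_1,z_2$ in (7) with $l_0>\delta$ and $s>\delta$. Fix such values. Then $\|n\wedge u_1\wedge u_2\|\ge\delta/r^2$.

Let $W$ be the three-dimensional span of $n,u_1,u_2$, and let $T\subset W$ be the tetrahedron with vertices $0,n,u_1,u_2$. Its volume is at least $\delta/(6r^2)$ and its diameter is at most $2r$. So $T$ contains a three-dimensional ball of radius $2\gamma$, where $\gamma>0$ depends only on $p$ and $\delta$. Let $T_0$ be the concentric ball of radius $\gamma$.

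Consider the convex function

$$
\varphi(y)=\varepsilon^{-2}\big\{\tfrac12l(y_0+\varepsilon y)^2-\tfrac12l_0^2-\varepsilon\langle v_0,y\rangle\big\}.
$$

It satisfies $0\le\varphi(y)\le\|y\|^2/2$. Its gradients at $0,n,z_1,z_2$ are $0,n,u_1,u_2$. The tangent planes at these four points show that

$$
\varphi(y)\ge\langle u,y\rangle-r^2\qquad\text{for all }u\in T,\ y\in\mathbb R^p. \tag{27}
$$

Let $\tilde\varphi(y)=\mathrm E[\tau(z)\,\varphi(y+\varepsilon_*z/\varepsilon)]$. This is a $C^2$ function with Hessian $\bar A_{\varepsilon_*}(y_0+\varepsilon y)$. By Jensen's inequality and $\varepsilon_*\le\varepsilon$,

$$
\varphi(y)\le\tilde\varphi(y)\le(\|y\|+r)^2/2 .
$$

Fix $\zeta\in W^\perp$ with $\|\zeta\|\le1$, and fix $u\in T_0$. For $w\in W$, inequality (27) gives

$$
\tilde\varphi(\zeta+w)-\langle u,w\rangle\ge\gamma\|w\|-r^2 .
$$

At $w=0$ the left side is at most $2r^2$. It therefore attains its minimum over $W$ at a point with $\|w\|\le3r^2/\gamma$. Consequently, the gradient of $w\mapsto\tilde\varphi(\zeta+w)$ maps this ball of $W$ onto a set containing $T_0$.

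The Jacobian determinant of this gradient map is a principal $3\times3$ minor of $\bar A_{\varepsilon_*}$ in a suitable orthonormal basis. It is therefore at most $S_{\varepsilon_*}$. By the area formula,

$$
\int_{w\in W,\ \|w\|\le3r^2/\gamma}S_{\varepsilon_*}\big(y_0+\varepsilon(\zeta+w)\big)\,dw\ge\tfrac43\pi\gamma^3 .
$$

Integrate over $\zeta$ (no integration is needed if $p=3$) and change variables. Since $\|y_0-x\|\le r\varepsilon$, the lemma follows with $\Lambda=r+1+3r^2/\gamma$. ∎
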